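# RANK LOSS AND CODIMENSION IN LOWER-TRUNCATED TRANSVERSAL POLYMATROIDS

Claude

*Autonomous unpublished manuscript*

**Abstract** A lower-truncated transversal polymatroid gives the rank of a sparse linear system with internal degrees of freedom when the coefficients are generic. We bound the error of this combinatorial rank in special positions. The positions are required to be nondegenerate, a condition that holds for a plane skeletal structure whenever its joints are distinct. We prove that, at a general member of an irreducible family of such positions of codimension $c$, the true rank falls short of the combinatorial rank by at most $c$. The bound is sharp, and it holds for the lower truncation of every linear polymatroid over an algebraically closed field. Its case $c=0$ contains the theorems of Laman and Lovász.

Redundancy makes a loss of rank more expensive. If the polymatroid has connectivity $\kappa$ and the rank falls by $j\ge1$, then $2c\ge\kappa+j$. In the transversal case, under a stronger nondegeneracy condition that is again satisfied by distinct joints, $2c\ge\kappa+j+1$. In that case both the rank and $\kappa$ can be computed by network flows. As an application, the infinitesimally rigid placements of a rigid graph in the real plane form a connected set if and only if its rigidity matroid is connected.

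## Introduction

Sugihara [17] studied systems of equations that retain some internal degrees of freedom however many equations are imposed. A skeletal structure can always be moved as a whole, and a line drawing can always be lifted to a plane. Imai [10] showed that the counting conditions for such systems define a class of polymatroids, the lower-truncated transversal polymatroids, and that these can be handled by network flows. For generic coefficients the count is exact. This is Laman's theorem [13] for plane structures and Whiteley's theorem [20] for line drawings. Both can be derived from the geometric construction of the lower truncation due to Lovász [14], [15].

The systems met in practice are seldom generic, since their data satisfy relations imposed by design. One therefore wants to know how wrong the answer of the network-flow algorithm can be when the data satisfy a given number of algebraic relations. A single vertex occurs in many equations, so one relation might conceivably destroy many units of rank.

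Earlier work treats particular relations. Plane structures have been analyzed with three collinear joints [12], with an arbitrary set of collinear joints [6], with two coincident joints [8], and with all joints on a curve [18]. For a minimally rigid structure, the singular positions are the zeros of the pure condition of White and Whiteley [19]. Its factors have been studied for CAD constraints in [7], and for an analogous one-dimensional problem by Castravet and Tevelev [3]. Without internal degrees of freedom, Giusti and Merle [9] found the codimension of the set on which a sparse matrix fails to have maximal rank. In coding theory, the probability of a rank deficiency has been bounded under the hypothesis that each partition has an excess proportional to its number of parts [1]. We know of no earlier bound that covers arbitrary relations and arbitrary losses of rank.

Our main result is that, in nondegenerate positions, each relation costs at most one unit of rank (Theorems 2.2 and 2.3). For a graph $G$ with $n$ vertices it reads as follows. If the joints are distinct and their $2n$ coordinates have transcendence degree $2n-c$ over $\mathbb Q$, then the rigidity matrix has rank at least $r(G)-c$, where $r(G)$ is the rank given by Laman's count. Equality holds for every rigid graph with all joints on a line. The statement is false if joints may coincide.

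Our second result concerns redundant systems. It bounds the codimension from below in terms of the connectivity of the polymatroid (Theorem 3.1). From it we determine which rigid graphs can be carried from any infinitesimally rigid placement to any other without passing through a singular one (Theorem 4.2). We also find the dimension of the whole space of scenes for an independent line drawing with no three collinear vertices (Theorem 4.3).

Two known ideas enter the proofs. One is to bound a rank locus by its tangent space, which is cut out by products of left and right null vectors, as in the proof of Martens' theorem on algebraic curves [2]. The other is the ear decomposition of a connected matroid [4], which Jackson and Jordán [11] applied to the generic rigidity matroid. We apply it to the matroid of the special position, where it shows that enough of those products are linearly independent.

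## 1. Preliminaries

### 1.1. Lower truncation

Let $\mathbb K$ be an algebraically closed field and $U$ a finite set. Let $V$ be a finite-dimensional vector space over $\mathbb K$, spanned by subspaces $F_u$ $(u\in U)$. For $X\subseteq U$, put
$$F(X)=\sum_{u\in X}F_u,\qquad f(X)=\dim F(X).$$
We fix an integer $d\ge1$ and assume that $f(u)>d$ for every $u$. The *lower truncation* of $f-d$ is
$$\rho(S)=\min\Big\{\sum_i\big(f(X_i)-d\big)\ \Big|\ \{X_i\}\text{ is a partition of }S\text{ into nonempty sets}\Big\}.\tag{1.1}$$
By Edmonds [5], $\rho$ is the rank function of a polymatroid, and
$$r(S)=\min\{|S_0|+\rho(S-S_0)\mid S_0\subseteq S\}\tag{1.2}$$
is the rank function of a matroid. For $|U|\ge2$, the *connectivity* of the polymatroid is
$$\kappa=\min\{\rho(X)+\rho(U-X)-\rho(U)\mid \emptyset\ne X\subsetneq U\}.\tag{1.3}$$

The *transversal case* is the following. Let $B=(U,W;A)$ be a bipartite graph without isolated vertices, and let $\Gamma(X)\subseteq W$ be the set of neighbors of $X\subseteq U$. Take a space $V_w$ of dimension $p$ for each $w\in W$, and write $V_J=\bigoplus_{w\in J}V_w$. Put $V=V_W$ and $F_u=V_{\Gamma(u)}$. Then $f(X)=p|\Gamma(X)|$, and $\rho$ and $r$ are the rank functions of the polymatroid $P(p,d)$ and the matroid $M(p,d)$ of [10].

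### 1.2. Systems with internal degrees of freedom

Let $\mathcal H$ be the space of linear maps $H:V\to\mathbb K^d$. We consider systems of equations
$$\varphi(a_u)=0\qquad(u\in U)$$
in an unknown $\varphi\in V^*$, where $a_u$ belongs to $K_u=F_u\cap\ker H$. Every $s\in(\mathbb K^d)^*$ gives a solution $s\circ H$. These solutions are the internal degrees of freedom.

We call $H$ *nondegenerate* if its restriction to $F(X)\cap F(Y)$ is injective or surjective for all $X,Y\subseteq U$. Such an $H$ is surjective on each $F_u$, so that $\dim K_u=f(u)-d$. In the transversal case, we call $H$ *uniform* if its restriction to $V_J$ is injective or surjective for every $J\subseteq W$. A uniform map is nondegenerate. Each of the two conditions defines a dense open subset of $\mathcal H$. We denote the set of nondegenerate maps by $\mathcal H^\circ$.

A *position* is a pair $z=(H,a)$ with $H\in\mathcal H^\circ$ and $a_u\in K_u$ for all $u$. The positions form a vector bundle $\mathcal X$ over $\mathcal H^\circ$, so $\mathcal X$ is smooth and irreducible. The true ranks are
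$$r_z(S)=\dim\operatorname{span}\{a_u\mid u\in S\},\qquad \rho_H(S)=\dim\sum_{u\in S}K_u .$$
We write $M_z$ for the matroid with rank function $r_z$. Since $F(X)\cap\ker H$ has dimension $f(X)-d$ for $X\neq\emptyset$, we always have
$$r_z(S)\le r(S),\qquad \rho_H(S)\le\rho(S).\tag{1.4}$$

Subvarieties are understood to be locally closed. A statement about a *general* point of an irreducible variety is one that holds on a dense open subset.

The *expansion* of the family $(F_u)$ is obtained by replacing each $u$ with $f(u)-d$ copies, all having the subspace $F_u$. It has the same nondegenerate maps. In the expansion, the rank (1.2) of the set of all copies of elements of $S$ equals $\rho(S)$. Indeed, if one copy of $u$ lies in a part $X_i$, the other copies can be moved there at no cost. If all of them lie in $S_0$, they cost as much as the part $\{u\}$.

## 2. The Loss of Rank in Special Positions

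### 2.1. Definitions

Fix a position $z=(H,a)$ and a nonempty set $S\subseteq U$.

A *stress* of $S$ is a vector $\lambda\in\mathbb K^U$, supported in $S$, with $\sum_u\lambda_ua_u=0$. The stresses form a space $\Lambda(S)$. Its dimension $|S|-r_z(S)$ is the *nullity* of $S$.

A *motion* of $S$ is a form $\varphi\in F(S)^*$ that vanishes on $a_u$ for all $u\in S$. The motions form a space $N(S)$. For a nonempty $T\subseteq S$, a motion is *trivial on* $T$ if it agrees on $F(T)$ with $s\circ H$ for some $s\in(\mathbb K^d)^*$. This $s$ is unique, because $H$ is surjective on $F(T)$. We put
$$m(S,T)=\dim\{\varphi|F(T)\mid\varphi\in N(S)\}-d,$$
$$m(S)=m(S,S)=f(S)-d-r_z(S).\tag{2.1}$$
Thus $m(S,T)$ counts the nontrivial motions of $S$ that can be seen on $T$.

The equations $Ha_u=0$ defining $\mathcal X$ have independent differentials, since $H$ is surjective on each $F_u$. Hence the tangent space of $\mathcal X$ at $z$ is
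$$T_z\mathcal X=\Big\{(\dot H,\dot a)\in\mathcal H\oplus\bigoplus_uF_u\ \Big|\ \dot Ha_u+H\dot a_u=0\ \ (u\in U)\Big\}.\tag{2.2}$$
An element $\theta=(\theta_u)$ of $\bigoplus_uF_u^*$ defines a linear form on $T_z\mathcal X$ by
$$\langle\theta\rangle(\dot H,\dot a)=\sum_u\theta_u(\dot a_u).$$
For $\lambda\in\Lambda(S)$ and $\varphi\in N(S)$, let $\lambda*\varphi$ be the element with components $\lambda_u\,\varphi|F_u$ for $u\in S$ and zero elsewhere.

Let $Z$ be an irreducible subvariety of $\mathcal X$. We call $z\in Z$ *typical* if $z$ is a smooth point of $Z$ and each of the functions $r_z(S)$ attains there its maximum over $Z$. The typical points form a dense open subset of $Z$.

### 2.2. Theorems

The first two lemmas relate stresses and motions to codimension.

**Lemma 2.1.** We have $\langle\theta\rangle=0$ if and only if there are $\sigma_u\in(\mathbb K^d)^*$ such that
$$\theta_u=\sigma_u\circ H|F_u\quad(u\in U),\qquad\sum_u\sigma_u\otimes a_u=0.\tag{2.3}$$
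In particular, the elements $\theta$ supported in $S$ with $\langle\theta\rangle=0$ form a space of dimension $d\dim\Lambda(S)$.

**Proof:** By (2.2), $\langle\theta\rangle=0$ if and only if there are $\sigma_u$ with
$$\sum_u\theta_u(\dot a_u)=\sum_u\sigma_u(\dot Ha_u+H\dot a_u)$$
for all $\dot H\in\mathcal H$ and all $\dot a_u\in F_u$. Comparing the terms in $\dot a$ and in $\dot H$ gives (2.3). The map $\sigma_u\mapsto\sigma_u\circ H|F_u$ is injective, and the second condition in (2.3) says that each of the $d$ coordinates of $(\sigma_u)$ is a stress. This gives the dimension. □

**Lemma 2.2.** Let $z$ be a typical point of an irreducible subvariety $Z\subseteq\mathcal X$ of codimension $c$. Then the forms $\langle\lambda*\varphi\rangle$, taken over all $S$, all $\lambda\in\Lambda(S)$ and all $\varphi\in N(S)$, span a space of dimension at most $c$.

**Proof:** The rank of $S$ is constant on $Z$ near $z$. Hence the spaces $N(S)$ form a vector bundle there, and $\varphi$ extends to a local section. Differentiating $\varphi(a_u)=0$ along $(\dot H,\dot a)\in T_zZ$, we get $\dot\varphi(a_u)+\varphi(\dot a_u)=0$ for $u\in S$. Multiply by $\lambda_u$ and sum. The terms in $\dot\varphi$ cancel, since $\lambda$ is a stress. Thus $\langle\lambda*\varphi\rangle$ vanishes on $T_zZ$, which has codimension $c$ in $T_z\mathcal X$. □

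It remains to find many independent forms of this kind. We use the following standard decomposition [4], whose proof we recall.

**Lemma 2.3.** Let $Q$ be a connected set of nullity $k\ge1$ in a matroid. There are circuits $C_1,\dots,C_k$ whose unions $Q_i=C_1\cup\dots\cup C_i$ have the following properties: $Q_k=Q$, the nullity of $Q_i$ is $i$, and, for $i\ge2$, the circuit $C_i$ meets both $Q_{i-1}$ and $Q-Q_{i-1}$.

**Proof:** Let $C_1$ be any circuit in $Q$. If $Q_{i-1}\ne Q$, some circuit in $Q$ meets both $Q_{i-1}$ and $Q-Q_{i-1}$. Choose such a circuit $C_i$ with $C_i-Q_{i-1}$ minimal. The nullity increases by at least one.

Suppose that it increases by two or more, and take $e\in C_i-Q_{i-1}$. Then $Q_i-e$ contains a circuit $C$ that is not contained in $Q_{i-1}$. As $C$ is not a proper subset of $C_i$, it meets $Q_{i-1}$. This contradicts the choice of $C_i$. □

We call $T_1=C_1$ and $T_i=C_i-Q_{i-1}$ $(i\ge2)$ the *ears*. The next lemma is the step at which the full strength of nondegeneracy is used.

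**Lemma 2.4.** Let $Q$ be a connected set of positive nullity in $M_z$, with ears $T_1,\dots,T_k$. Then
$$\sum_{i=1}^km(Q,T_i)\ge m(Q).$$

**Proof:** It suffices to show that a motion $\varphi$ of $Q$ which is trivial on every ear is trivial on $Q$. Suppose that $\varphi=s\circ H$ on $F(Q_{i-1})$ and $\varphi=s'\circ H$ on $F(T_i)$. Let $\lambda$ be a stress with support $C_i$, and put
$$y=\sum_{u\in T_i}\lambda_ua_u=-\sum_{u\in C_i\cap Q_{i-1}}\lambda_ua_u .$$
Since $T_i$ is a nonempty proper subset of a circuit, $y\ne0$. Moreover, $y\in F(T_i)\cap F(Q_{i-1})$ and $Hy=0$. So $H$ is not injective on this intersection, and it is therefore surjective on it. The forms $s\circ H$ and $s'\circ H$ agree there, whence $s=s'$. The claim follows by induction on $i$. □

We can now show that the codimension pays for every motion of every stressed part of the system.

**Theorem 2.1.** Let $z$ be a typical point of an irreducible subvariety $Z\subseteq\mathcal X$ of codimension $c$, and let $S\subseteq U$. Let $\mathcal Q$ be the family of connected components of the restriction of $M_z$ to $S$, coloops excluded. Then
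$$\sum_{Q\in\mathcal Q}\big(f(Q)-d-r_z(Q)\big)\le c.\tag{2.4}$$

**Proof:** Consider one $Q\in\mathcal Q$, of nullity $k_Q$. Take circuits $C_i$ and ears $T_i$ as in Lemma 2.3, and a stress $\lambda^i$ with support $C_i$. Let $\Theta_i$ be the span of the elements $\lambda^h*\varphi$ with $h\le i$ and $\varphi\in N(Q)$, and let $\Theta_0=0$.

Every element of $\Theta_{i-1}$ has zero components on $T_i$. On the other hand, $\lambda^i_u\ne0$ for all $u\in T_i$. So the components of $\lambda^i*\varphi$ on $T_i$ determine $\varphi|F(T_i)$, and are determined by it. Consequently
$$\dim\Theta_i\ge\dim\Theta_{i-1}+d+m(Q,T_i).$$
Summing over $i$ and using Lemma 2.4, we see that $\Theta(Q)=\Theta_{k_Q}$ has dimension at least $dk_Q+m(Q)$.

The spaces $\Theta(Q)$ $(Q\in\mathcal Q)$ have disjoint supports in $S$, and the $k_Q$ add up to $\dim\Lambda(S)$. Hence their sum $\Theta$ satisfies
$$\dim\Theta\ge d\dim\Lambda(S)+\sum_{Q\in\mathcal Q}m(Q).$$
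The map $\theta\mapsto\langle\theta\rangle$ on $\Theta$ has a kernel of dimension at most $d\dim\Lambda(S)$, by Lemma 2.1. Its image has dimension at most $c$, by Lemma 2.2. Together with (2.1), this proves (2.4). □

**Theorem 2.2.** Let $Z\subseteq\mathcal X$ be an irreducible subvariety of codimension $c$. For general $z\in Z$,
$$r(S)-c\le r_z(S)\le r(S)\qquad(S\subseteq U).$$

**Proof:** The upper bound is (1.4). Let $z$ be typical, and let $S_0$ be the set of coloops of the restriction of $M_z$ to $S$. By (2.4), (1.1) and (1.2),
$$r_z(S)=|S_0|+\sum_{Q\in\mathcal Q}r_z(Q)\ge|S_0|+\sum_{Q\in\mathcal Q}\big(f(Q)-d\big)-c\ge r(S)-c.\qquad\square$$

**Theorem 2.3.** Let $Z\subseteq\mathcal H^\circ$ be an irreducible subvariety of codimension $c$. For general $H\in Z$,
$$\rho(S)-c\le\rho_H(S)\le\rho(S)\qquad(S\subseteq U).$$

**Proof:** In the bundle of positions of the expansion, the inverse image of $Z$ is irreducible and has codimension $c$. At its typical points, the vectors attached to the copies of $u$ form a basis of $K_u$. Apply Theorem 2.2 to the set of copies of the elements of $S$. □

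For $c=0$, Theorem 2.3 is the theorem of Lovász [14], iterated $d$ times. The proof above does not use that theorem. In §4.1 we show that the lower bound is attained for arbitrarily large $c$, and that it fails for degenerate maps.

## 3. Redundant Systems

Throughout this section we assume $|U|\ge2$.

### 3.1. A bound in terms of connectivity

Theorem 2.3 allows a single relation to lower the rank, however redundant the system is. The following theorem takes the redundancy into account.

**Theorem 3.1.** Let $Z\subseteq\mathcal H^\circ$ be an irreducible subvariety of codimension $c$. Suppose that $\rho_H(U)=\rho(U)-j$ for general $H\in Z$, where $j\ge1$. Then the following hold.

(i) $2c\ge\kappa+j$.

(ii) In the transversal case, if the maps in $Z$ are uniform, then $2c\ge\kappa+j+1$.

**Proof:** By Theorem 2.3 we have $c\ge j\ge1$, which settles the case $\kappa=0$. Let $\kappa\ge1$. Then $\rho(U)=f(U)-d$, since a minimizing partition in (1.1) with two or more parts would give $\kappa=0$.

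Take a general $H\in Z$. Let $N$ be the space of forms $\varphi\in V^*$ that vanish on all $K_u$. It has dimension $d+j$. For $\varphi\in N$ and $u\in U$, there is a unique $s_u\in(\mathbb K^d)^*$ with $\varphi=s_u\circ H$ on $F_u$. Call $u$ and $u'$ equivalent if $s_u=s_{u'}$ for every $\varphi\in N$. There are at least two classes, because $j\ge1$. The classes are the same for all $H$ in a dense open subset of $Z$.

Replace each class $X$ by a single element with the subspace $F(X)$. This does not change $N$, since every $\varphi\in N$ vanishes on $F(X)\cap\ker H$. It restricts the partitions allowed in (1.1), so it preserves $\rho(U)=f(U)-d$ and does not decrease $\kappa$. It also preserves nondegeneracy, the transversal case and uniformity. We may therefore assume that all classes are singletons.

Choose $\varphi\in N$ for which the $s_u$ are pairwise distinct. Fix $u_0\in U$ and put $Y=U-u_0$. After subtracting $s_{u_0}\circ H$ from $\varphi$, we have $s_{u_0}=0$. Define
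$$\Omega=\Big\{(x_u)\in\bigoplus_uK_u\ \Big|\ \sum_ux_u=0\Big\},$$
$$\Omega_Y=\{x\in\Omega\mid x_{u_0}=0\},\qquad\Omega_0=\Big\{x\in\Omega\ \Big|\ \sum_us_u\otimes x_u=0\Big\}.$$

Pass to a typical position of the expansion over $H$, as in the proof of Theorem 2.3. There $\Omega$ is identified with the space of stresses. By Lemma 2.1, $\Omega_0$ is identified with the kernel of $\lambda\mapsto\langle\lambda*\varphi\rangle$. Lemma 2.2 then gives
$$\dim\Omega-c\le\dim\Omega_0.\tag{3.1}$$

For $\xi\in\mathbb K^d$, the map
$$\mu_\xi:(x_u)\mapsto(s_u(\xi)\,x_u)$$
sends $\Omega_0$ into $\Omega_Y$. Fix $\xi$ with $s_u(\xi)\ne0$ for all $u\in Y$. An element of $\Omega_0$ killed by $\mu_\xi$ is supported on $u_0$ and has sum zero, so it is zero. Thus
$$\dim\Omega_0\le\dim\Omega_Y.\tag{3.2}$$
Counting dimensions, we have
$$\dim\Omega-\dim\Omega_Y=\rho(u_0)+\rho_H(Y)-\rho_H(U).$$
Hence (3.1) and (3.2) yield
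$$\rho(u_0)+\rho_H(Y)-\rho(U)+j\le c.\tag{3.3}$$
By Theorem 2.3, $\rho_H(Y)\ge\rho(Y)-c$. By (1.3), $\rho(u_0)+\rho(Y)-\rho(U)\ge\kappa$. This proves (i).

We turn to (ii). If $\Omega_Y=0$, then $\rho_H(Y)=\sum_{u\in Y}\rho(u)\ge\rho(Y)$. In this case (3.3) gives $\kappa+j\le c\le2c-1$. If $\Omega_Y\ne0$, it suffices to prove that (3.2) is strict.

Suppose that equality holds in (3.2). Then $\mu_\xi$ is a bijection from $\Omega_0$ onto $\Omega_Y$. Therefore, for every $\eta\in\mathbb K^d$, the space $\Omega_Y$ is closed under componentwise multiplication by the numbers $\tau_u=s_u(\eta)/s_u(\xi)$ $(u\in Y)$.

Take a nonzero $x\in\Omega_Y$ with minimal support $S$. For $v\in S$, the vector $((\tau_u-\tau_v)x_u)$ belongs to $\Omega_Y$ and has smaller support, so it is zero. Thus $\tau_u$ is constant on $S$ for every $\eta$. This means that the $s_u$ $(u\in S)$ are distinct multiples of one nonzero form $\sigma$.

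Let $J$ be the set of vertices of $W$ that have at least two neighbors in $S$. If $w$ is adjacent to distinct $u,u'\in S$, then $s_u\circ H$ and $s_{u'}\circ H$ both agree with $\varphi$ on $V_w$. Hence $\sigma\circ H$ vanishes on $V_J$, and $H$ is not surjective on $V_J$. By uniformity, $H$ is injective on $V_J$.

Since $x_u\in V_{\Gamma(u)}$ and $\sum_ux_u=0$, each $x_u$ lies in $V_J$. As $Hx_u=0$, we obtain $x=0$, a contradiction. □

The following example shows that (ii) does not extend to all linear polymatroids. Let $d=1$, $V=\mathbb K^2\otimes\mathbb K^2$ and $F_i=v_i\otimes\mathbb K^2$, where $v_1,\dots,v_4$ are pairwise linearly independent. Then $\rho(U)=3$ and $\kappa=1$. The maps $H=\alpha\otimes\beta$ with $\beta\neq0$ and all $\alpha(v_i)\ne0$ are nondegenerate, and they form a hypersurface. For these maps $K_i=v_i\otimes\ker\beta$, so $\rho_H(U)=2$. Thus $c=j=\kappa=1$, and (i) holds with equality.

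### 3.2. Systems of connectivity zero

In the transversal case, Theorem 3.1(ii) excludes a loss of rank along a hypersurface of uniform maps when $\kappa\ge1$. The converse requires a determinant. For $p=1$ and $d=2$, the irreducibility in the next lemma corresponds to that of the hypertree divisors in [3].

**Lemma 3.1.** Consider the transversal case over $\mathbb C$. Suppose that $\rho(U)=f(U)-d$ and $\kappa=0$. Then there are a partition $\mathcal P$ of $U$ into at least two parts, with
$$\sum_{X\in\mathcal P}\big(f(X)-d\big)=f(U)-d,\tag{3.4}$$
and a real polynomial $\Delta$ on $\mathcal H$ having the following properties.

(i) If $\Delta(H)=0$ and $H$ is surjective on each $F(X)$ $(X\in\mathcal P)$, then the spaces $F(X)\cap\ker H$ do not span $\ker H$.

(ii) The zeros of $\Delta$ form an irreducible hypersurface invariant under $GL_d$. The real zeros at which the gradient of $\Delta$ is nonzero are Zariski dense in it.

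(iii) There are integers $n_w$ such that $\Delta(H\circ g)=\Delta(H)\prod_w(\det g_w)^{n_w}$ for all $g=(g_w)\in\prod_wGL(V_w)$.

**Proof:** Take a set attaining $\kappa=0$ in (1.3), and combine minimizing partitions of this set and of its complement. This gives $\mathcal P$. For a nonempty $\mathcal T\subseteq\mathcal P$, put
$$R(\mathcal T)=\Big\{(x_X)\in\bigoplus_{X\in\mathcal T}F(X)\ \Big|\ \sum_Xx_X=0\Big\}.$$
Since $\mathcal P$ is minimizing, merging the members of $\mathcal T$ cannot lower the sum in (3.4). This says that
$$\dim R(\mathcal T)\le d(|\mathcal T|-1).$$
Equality holds for $\mathcal T=\mathcal P$. Let $\mathcal S\subseteq\mathcal P$ be minimal among the subfamilies with at least two members for which equality holds. Let $\Delta(H)$ be the determinant, in real bases, of the map
$$R(\mathcal S)\to\Big\{(y_X)\in(\mathbb C^d)^{\mathcal S}\ \Big|\ \sum_Xy_X=0\Big\},\qquad(x_X)\mapsto(Hx_X).\tag{3.5}$$

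If $\Delta(H)=0$, the sum of the spaces $F(X)\cap\ker H$ is not direct. With (3.4), this gives (i). By (i) and the case $c=0$ of Theorem 2.3, $\Delta$ is not identically zero. The space $R(\mathcal S)$ is a direct sum of copies of the spaces $V_w$, which gives (iii). Invariance of the zero set under $GL_d$ is clear from (3.5).

Let $x$ be a nonzero element of the kernel of (3.5) with minimal support $\mathcal T$. Then $|\mathcal T|\ge2$. If $\sum_{X\in\mathcal T}\alpha_Xx_X=0$, then $(\alpha_Xx_X)$ also lies in the kernel, so $\alpha$ is constant by minimality. The entries of $x$ therefore span a space of dimension $|\mathcal T|-1$.

Let $E(\mathcal T)$ be the set of all pairs $(x,H)$ such that $x\in R(\mathcal T)$, the entries of $x$ span a space of dimension $|\mathcal T|-1$, and $H$ vanishes on that space. It is a vector bundle over an open subset of $R(\mathcal T)$. Since $x$ may be rescaled, its image in $\mathcal H$ has codimension at least
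$$d(|\mathcal T|-1)-\dim R(\mathcal T)+1.$$
This number is at least two unless $\mathcal T=\mathcal S$. The zero set of $\Delta$ is the union of these images. It is nonempty and of pure codimension one, because $\Delta$ is homogeneous of positive degree. Hence it is the closure of the image of $E(\mathcal S)$. It follows that it is irreducible and that its real points are Zariski dense.

At a general zero, every nonzero element of the kernel of (3.5) has support $\mathcal S$. So the kernel is spanned by one vector $x$, and the only linear relation among its entries is $\sum_X x_X=0$. The left kernel is spanned by a nonconstant family of forms $(s_X)$, taken modulo constant families. The derivative of $\Delta$ in a direction $\dot H$ is a nonzero multiple of $\sum_Xs_X(\dot Hx_X)$. This is not zero for all $\dot H$, because $\sum_Xs_X\otimes x_X\ne0$. This proves (ii). □

**Theorem 3.2.** Consider the transversal case over $\mathbb C$, and suppose that $\rho(U)=f(U)-d$ and that $p$ does not divide $d$. The set of uniform maps $H$ with $\rho_H(U)<\rho(U)$ has a component of codimension one if and only if $\kappa=0$.

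**Proof:** If $\kappa\ge1$, apply Theorem 3.1(ii). If $\kappa=0$, use the hypersurface of Lemma 3.1. Its general point is uniform. Indeed, $p|J|\ne d$ for every $J\subseteq W$, so the maps that are not uniform form a set of codimension at least two. □

### 3.3. Computation by network flows

Consider the transversal case, and put $b=\max_u(f(u)-d)$. By [10, Theorem 3.1], an integral base of $P(p,d)$ can be found by network flows in $O((b+d)|A||U|)$ time. Applied to the subgraph on $S\cup\Gamma(S)$, the same algorithm computes $\rho(S)$.

The function minimized in (1.3) is symmetric and submodular. Hence Queyranne's algorithm [16] finds $\kappa$ with $O(|U|^3)$ such computations.

One base $x$ suffices to decide whether $\kappa=0$. We have $\rho(X)+\rho(U-X)=\rho(U)$ if and only if $x(X)=\rho(X)$ and $x(U-X)=\rho(U-X)$. Let $\operatorname{dep}(x,u)$ be the smallest set $X$ containing $u$ with $x(X)=\rho(X)$. Then $\kappa=0$ if and only if the graph on $U$ that joins each $u$ to the elements of $\operatorname{dep}(x,u)$ is disconnected. Each of these sets is obtained from the final flow in $O(d|A|)$ time [10, Theorem 2.6]. The whole test therefore takes $O((b+d)|A||U|)$ time.

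## 4. Plane Skeletal Structures and Line Drawings

In this section $\mathbb K=\mathbb C$ and $n=|W|$.

### 4.1. Plane skeletal structures

Let $G=(W,E)$ be a simple graph without isolated vertices. Take $U=E$, let $B$ be the incidence graph of $G$, and put $p=2$ and $d=3$. Then $\rho=r$ is the rank function of the generic rigidity matroid. We write $r(G)$ for $r(E)$, and call $G$ *rigid* if $r(G)=2n-3$. The matroid is connected if and only if $\kappa\ge1$.

For a placement $q:W\to\mathbb C^2$, define
$$H(q)(x)=\Big(\sum_wx_w,\ \sum_w\det(q_w,x_w)\Big)\in\mathbb C^2\oplus\mathbb C\qquad(x_w\in V_w=\mathbb C^2).$$
These are the resultant and the moment of the forces $x_w$. The map $H(q)$ is uniform if and only if the joints $q_w$ are distinct. In that case $K_e$ is spanned by the row of the edge $e$ in the rigidity matrix $R(G,q)$. Hence $\rho_{H(q)}(E)=\operatorname{rank}R(G,q)$.

The map $(q,g)\mapsto H(q)\circ g$, where $g\in\prod_wGL(V_w)$, is an isomorphism onto an open subset of $\mathcal H$. This subset consists of the maps whose first two coordinates are invertible on every $V_w$. Composition with $g$ preserves uniformity and all the ranks $\rho_H$. An irreducible family of placements thus gives an irreducible subvariety of $\mathcal H$ with the same codimension and the same ranks.

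**Theorem 4.1.** Let $q$ be a real or complex placement of $G$ with distinct joints. If its $2n$ coordinates generate a field of transcendence degree $2n-c$ over $\mathbb Q$, then
$$\operatorname{rank}R(G,q)\ge r(G)-c.$$

**Proof:** Let $Z$ be the smallest closed variety defined over $\overline{\mathbb Q}$ that contains $q$. It is irreducible and has codimension $c$. A minor of the rigidity matrix that vanishes at $q$ vanishes on all of $Z$, so the rank at $q$ is the general rank on $Z$. Apply Theorem 2.3 to the open part of $Z$ on which the joints are distinct. □

The bound is attained by every rigid graph. The collinear placements have codimension $n-2$, and their rank is $n-1=(2n-3)-(n-2)$. For the complete graph on four vertices, this family has $c=j=2$ and $\kappa=1$, so equality also holds in Theorem 3.1(ii).

The joints must be distinct. The $2k$ edges of the complete bipartite graph $K_{2,k}$ are generically independent. Place the two vertices of the first class at the origin, and the other vertices at general points $q_1,\dots,q_k$. Up to translation, this is a general member of a family of codimension two. Every relation $\sum_i\omega_iq_i=0$ gives a stress with coefficients $\omega_i$ and $-\omega_i$ on the two edges at $q_i$. Hence the rank falls by at least $k-2$.

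A placement is *infinitesimally rigid* if $R(G,q)$ has rank $2n-3$, and *singular* otherwise. In the next theorem, joints are allowed to coincide.

**Theorem 4.2.** For a rigid graph $G$ with $n\ge3$, the following are equivalent.

(i) The rigidity matroid of $G$ is connected.

(ii) The singular complex placements form a set of codimension at least two.

(iii) The infinitesimally rigid real placements form a connected set.

**Proof:** Assume (i). By Theorem 3.1(ii), the singular placements with distinct joints have codimension at least two. The placements with two coincident joints have codimension two. This proves (ii).

Assume (ii). The singular real placements then form an algebraic subset of $\mathbb R^{2n}$ of dimension at most $2n-2$. The complement of such a set is connected, which proves (iii).

Suppose that (i) fails, and take $\mathcal P$ and $\Delta$ from Lemma 3.1. Put $D(q)=\Delta(H(q))$. Every zero of $D$ is singular, for the following reason. If all the joints of some part of $\mathcal P$ coincide, the rows of that part vanish, and (3.4) shows that the rank is less than $2n-3$. Otherwise $H(q)$ is surjective on each $F(X)$, and Lemma 3.1(i) applies.

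For each $w$, the maps whose first two coordinates are not invertible on $V_w$ form an irreducible hypersurface that is not invariant under $GL_3$. It is therefore different from the zero set of $\Delta$. By Lemma 3.1(ii), $\Delta$ has a real zero of the form $H(q)\circ g$ at which its gradient is nonzero. By Lemma 3.1(iii), $q$ is a real zero of $D$ at which the gradient of $D$ is nonzero.

Thus $D$ takes both signs. The infinitesimally rigid real placements are dense, so $D$ takes both signs on them, and it vanishes on none of them. Hence (iii) fails. □

By §3.3, these equivalent conditions can be tested by network flows in $O(|E|^2)$ time.

### 4.2. Line drawings

Let $U$ be a set of faces, where the face $u$ has a vertex set $\Gamma(u)\subseteq W$ of size at least four. Put $p=1$ and $d=3$. A *picture* is a map $q:W\to\mathbb C^2$ with no three of its points collinear. A *lifting* of $q$ is a vector of heights $h\in\mathbb C^W$ that is an affine function of $q_w$ on each face. The pair $(q,h)$ is a *scene*.

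Let $H(q)$ send the basis vector of $V_w$ to $(1,q_w)$. This map is uniform. The liftings are the forms that vanish on all $K_u$, so they form a space of dimension $n-\rho_{H(q)}(U)$. As in §4.1, rescaling the spaces $V_w$ transfers families of pictures to $\mathcal H$ without changing codimensions or ranks.

**Theorem 4.3.** (i) Let $|U|\ge2$ and $j\ge1$. The pictures whose space of liftings has dimension at least $n-\rho(U)+j$ form a set of codimension at least
$$\max\{j,\ (\kappa+j+1)/2\}.$$

(ii) Suppose that
$$\sum_{u\in X}(|\Gamma(u)|-3)\le|\Gamma(X)|-3\qquad(\emptyset\ne X\subseteq U),$$
and put $m=\sum_{u\in U}(|\Gamma(u)|-3)$. Then every irreducible component of the variety of scenes has dimension $3n-m$.

**Proof:** Part (i) follows from Theorems 2.3 and 3.1(ii).

Under the hypothesis of (ii), we have $\rho(U)=m$. For $j\ge0$, the pictures with $\rho_{H(q)}(U)=m-j$ form a set of dimension at most $2n-j$, by Theorem 2.3. Each of them has a space of liftings of dimension $n-m+j$. So the variety of scenes has dimension at most $3n-m$.

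On the other hand, the coplanarity of the face $u$ is expressed by $|\Gamma(u)|-3$ equations, one for each vertex after the first three. The variety of scenes is thus cut out by $m$ equations in an open subset of $\mathbb C^{3n}$, and each of its components has dimension at least $3n-m$. □

Whiteley's theorem [20] describes the scenes over a generic picture. Part (ii) also covers the components that lie entirely over special pictures. It shows that, under the counting condition, omitting any one of the $m$ coplanarity equations increases the local dimension at every scene. In particular, none of these equations is locally a consequence of the others.

## Concluding Remarks

We have shown that the rank computed from a lower-truncated transversal polymatroid remains a reliable estimate away from generic position. Among nondegenerate positions, its error is at most the codimension of the family considered. The connectivity of the polymatroid gives a further lower bound on the codimension at which any error can occur.

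Three questions remain. First, we do not know whether Theorem 3.1(ii) can be strengthened to $c\ge\kappa+1$. It gives this inequality for $\kappa\le1$, and the example in §3.1 shows that a proof would have to use the transversal structure. Secondly, a plane skeletal structure always has $\kappa\le1$, because a single edge has rank one. Higher redundancy of such structures therefore calls for a finer invariant. Finally, the example of $K_{2,k}$ shows that a bound valid for degenerate maps must contain a correction term, which we have not determined.

## References

[1] Alrabiah, O., Guo, Z., Guruswami, V., Li, R., and Zhang, Z.: Random Reed–Solomon Codes Achieve List-Decoding Capacity with Linear-Sized Alphabets. arXiv:2304.09445.

[2] Arbarello, E., Cornalba, M., Griffiths, P. A., and Harris, J.: *Geometry of Algebraic Curves*, Vol. I. Springer, 1985.

[3] Castravet, A.-M., and Tevelev, J.: Hypertrees, Projections, and Moduli of Stable Rational Curves. *Journal für die reine und angewandte Mathematik*, Vol. 675 (2013).

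[4] Coullard, C. R., and Hellerstein, L.: Independence and Port Oracles for Matroids, with an Application to Computational Learning Theory. *Combinatorica*, Vol. 16 (1996).

[5] Edmonds, J.: Submodular Functions, Matroids, and Certain Polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970.

[6] Eftekhari, Y., Jackson, B., Nixon, A., Schulze, B., Tanigawa, S., and Whiteley, W.: Point-Hyperplane Frameworks, Slider Joints, and Rigidity Preserving Projective Transformations. *Journal of Combinatorial Theory, Series B*, Vol. 135 (2019).

[7] Farre, J., Kleinschmidt, H., Sidman, J., St. John, A., Stark, S., Theran, L., and Yu, X.: Algorithms for Detecting Dependencies and Rigid Subsystems for CAD. arXiv:1306.1572.

[8] Fekete, Z., Jordán, T., and Kaszanitzky, V. E.: Rigid Two-Dimensional Frameworks with Two Coincident Points. *Graphs and Combinatorics*, Vol. 31 (2015).

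[9] Giusti, M., and Merle, M.: Singularités isolées et sections planes de variétés déterminantielles, II. In *Algebraic Geometry (La Rábida, 1981)*, Lecture Notes in Mathematics, Vol. 961, Springer, 1982.

[10] Imai, H.: Network-Flow Algorithms for Lower-Truncated Transversal Polymatroids. *Journal of the Operations Research Society of Japan*, Vol. 26 (1983).

[11] Jackson, B., and Jordán, T.: Connected Rigidity Matroids and Unique Realizations of Graphs. *Journal of Combinatorial Theory, Series B*, Vol. 94 (2005).

[12] Jackson, B., and Jordán, T.: Rigid Two-Dimensional Frameworks with Three Collinear Points. *Graphs and Combinatorics*, Vol. 21 (2005).

[13] Laman, G.: On Graphs and Rigidity of Plane Skeletal Structures. *Journal of Engineering Mathematics*, Vol. 4 (1970).

[14] Lovász, L.: Flats in Matroids and Geometric Graphs. In *Combinatorial Surveys*, Academic Press, 1977.

[15] Lovász, L., and Yemini, Y.: On Generic Rigidity in the Plane. *SIAM Journal on Algebraic and Discrete Methods*, Vol. 3 (1982).

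[16] Queyranne, M.: Minimizing Symmetric Submodular Functions. *Mathematical Programming*, Vol. 82 (1998).

[17] Sugihara, K.: Detection of Structural Inconsistency in Systems of Equations with Degrees of Freedom and Its Applications. *Discrete Applied Mathematics*, Vol. 10 (1985).

[18] Tyomkyn, M.: On Plane Rigidity Matroids. arXiv:2602.11892.

[19] White, N. L., and Whiteley, W.: The Algebraic Geometry of Stresses in Frameworks. *SIAM Journal on Algebraic and Discrete Methods*, Vol. 4 (1983).

[20] Whiteley, W.: A Matroid on Hypergraphs, with Applications in Scene Analysis and Geometry. *Discrete and Computational Geometry*, Vol. 4 (1989).
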